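\documentclass[aps,pre,onecolumn,floatfix]{revtex4}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{{\rm i}}
\newcommand{\ex}{{\rm e}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\cK}{{\cal K}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\sw}{{\sf w}}

\begin{document}

\title{\bf Dynamical localisation in harmonically driven Gaussian random matrices\\ with level widths of the order of the spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
{\it Abstract:} The energy absorbed from a harmonic field is studied, to all orders in the field and for arbitrarily long times, for the Hamiltonian $H_0+2gN^{-1/2}\cos(\omega t)\,V$. Here $H_0$ and $V$ are independent $N\times N$ matrices of the Gaussian orthogonal, unitary, or symplectic ensemble. The limit $N\to\infty$ is taken at fixed $\omega>0$ and fixed, arbitrary $g>0$, so that the golden-rule width is a fixed multiple of the level spacing. In this limit, and for an initial state at positive temperature, the mean probability of absorbing $n$ quanta is proved to be exponentially small in $|n|/(1+g^2)$, uniformly in time and with constants independent of $\omega$. Its infinite-time average is found exactly. The weights of a Floquet state on successive photon numbers form a multiplicative random walk, whose steps are independent local densities of states of the sine process. In the subsequent limit $\omega\to 0$, this gives the exact decay rate in $n$ at every $g$. If, finally, $g\to\infty$, the total energies absorbed in the three symmetry classes are in the ratio $1:4:16$, although the linear absorption rates are equal.
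\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

Linear response theory gives the power absorbed from a periodic field in terms of a correlation function of the unperturbed system \cite{K57}. Applied repeatedly, it leads to a rate equation. According to this equation, the energy diffuses, one quantum at a time, until all the accessible states are equally populated. Whether an isolated quantum system really behaves in this way is a question about all orders of the response at once, and about times longer than any fixed order can describe.

For complex systems, the standard model is $H_0+\lambda(t)V$ with independent random matrices $H_0$ and $V$. Jain and Gaspard \cite{JG24} calculated its response functions order by order in the three Wigner-Dyson classes. Their main concern was the size of the universal effects, which depend on the class, compared with those fixed by the density of states. They found the universal effects in long-time tails and in a narrow dip of the spectral density at zero frequency. At a fixed non-zero frequency, the linear absorption of large matrices does not distinguish the classes.

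The full response is expected to be very different. In the kicked rotor, interference stops the diffusion in energy, a phenomenon called dynamical localisation \cite{CCFI79,FGP82}. Scaling arguments and simulations indicate that the same happens in generic driven multilevel systems \cite{S87,WA92}. For driven random matrices, Basko, Skvortsov, and Kravtsov computed the first interference corrections to the Kubo formula \cite{BSK03,SBK04}. On this basis, they conjectured that the harmonically driven system is equivalent to a disordered wire \cite{SBK04}.

Rigorous localisation results exist for the kicked rotor \cite{B02,SW26} and for static band and block matrices \cite{S09,PSSS19,D25,Y26}. The proofs for the latter use the independence of the blocks. The Floquet operator of $H_0+\lambda(t)V$ is block tridiagonal too, but the same two matrices occur in all its blocks. We know of no earlier proof of localisation for it.

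The aim of this paper is to prove dynamical localisation for this model and to determine the final energy distribution exactly. We take Gaussian matrices and a harmonic field, and let $N\to\infty$ at a fixed frequency and a fixed ratio of the golden-rule width to the level spacing. This ratio is arbitrary. The time average, or the supremum over time, is taken before $N\to\infty$. We find that the rate equation must be corrected by one independent random factor for each absorbed quantum. These factors have mean one, but their product decays exponentially, at a rate that depends on the symmetry class. Universal effects therefore control the total absorbed energy at leading order. At low frequency and strong driving, we recover the Brownian profile known for one-dimensional disordered conductors \cite{G76,RV18}. This establishes the infinite-time part of the picture of Ref.~\cite{SBK04} in our regime.

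Several ingredients have precedents. Static chains of coupled random matrices have long been treated by supersymmetry \cite{IWZ90,E97}, and a rigorous sigma-model limit is known in the unitary class \cite{SS18}. We do not use that method. Our elimination of the non-resonant levels adapts the characteristic flow of Ref.~\cite{vSW19}. The solution of the resulting chain rests on an invariance of the random reaction matrix under fractional linear maps. Forms of this invariance appear in Refs.~\cite{BFB97,NV21}, and the version needed here is proved below. The use of random Herglotz functions follows Ref.~\cite{AW15}.

Section~\ref{sec:systems} defines the model, and Sec.~\ref{sec:results} states the three theorems. In Sec.~\ref{sec:reduction}, the Floquet operator is reduced to a static chain, which is solved in Sec.~\ref{sec:chain}. The time evolution is treated in Sec.~\ref{sec:dynamics} and the low-frequency regime in Sec.~\ref{sec:lowfreq}. Section~\ref{sec:conclusion} concludes. Three lemmas are proved in the appendices.
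\\

{\it Notations.} We set $\hbar=1$. The ensemble average is $\EE$, and an overline denotes the time average $\lim_{T\to\infty}T^{-1}\int_0^T dt$. The operator, Hilbert-Schmidt, and trace norms are $\Vert\cdot\Vert$, $\Vert\cdot\Vert_2$, and $\Vert\cdot\Vert_1$. The positive constants $c$ and $C$ never depend on $N$. Convergence of functions of $z$ is locally uniform in ${\rm Im}\,z>0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Driven random quantum systems}
\label{sec:systems}

\subsection{Definition}

Let $\FF$ be the real numbers, the complex numbers, or the quaternions for $\nu=1,2,4$, respectively. A {\it standard Gaussian} in $\FF$ has $\nu$ independent centred real components of variance $1/\nu$. Let $v$ be an $N\times N$ Hermitian matrix with independent standard Gaussians above the diagonal and independent centred real Gaussians of variance $2/\nu$ on it. The matrices $H_0$ and $V$ are independent copies of $v/\sqrt N$. For $\nu=4$, quaternions are represented by $2\times 2$ matrices and traces are divided by two, so that a Kramers pair always counts as one level.

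The eigenvalues and eigenprojections of $H_0$ are denoted $E_k$ and $P_k$. As $N\to\infty$, the extreme eigenvalues tend to $\pm 2$ and the density of levels tends to
\be
\rho(E)=\frac{1}{2\pi}\sqrt{(4-E^2)_+}\, .
\ee
Its Stieltjes transform $m$ satisfies $m(E+\ii 0)=-E/2+\ii\pi\rho(E)$ for $|E|<2$ \cite{AGZ10}.

For fixed $g,\omega>0$, the system evolves under
\be\label{H(t)}
H(t)=H_0+\lambda(t)\,V \qquad\mbox{with}\qquad \lambda(t)=\frac{2g}{\sqrt N}\,\cos\omega t\, ,
\ee
and $U(t)$ is the evolution operator with $U(0)=1$. The initial state is $f(H_0)/\tr f(H_0)$ for a fixed continuous function $f>0$. The thermal state corresponds to $f(E)=\ex^{-\beta E}$. The limiting distribution of the initial energy is $\mu(dE)=f(E)\rho(E)\,dE/\int f\rho$.

Let $n_{kl}$ be the integer nearest to $(E_l-E_k)/\omega$. The probability that $n$ quanta have been absorbed at time $t$, and the absorbed energy, are
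\be\label{pN}
p_N(n,t)=\sum_{k,l:\ n_{kl}=n}\frac{f(E_k)}{\tr f(H_0)}\,\tr\big[P_lU(t)P_kU(t)^\dagger\big]\, ,
\qquad
\cQ_N(t)=\frac{\tr\big[f(H_0)\big(U(t)^\dagger H_0U(t)-H_0\big)\big]}{\tr f(H_0)}\, .
\ee

The golden rule gives the rate $\Gamma=2\pi g^2\rho(E+\omega)/N$ for the transition $E\to E+\omega$ in all three classes. The level spacing is $\Delta=1/[N\rho(E)]$. The scaling in Eq.~(\ref{H(t)}) thus keeps the ratio $\Gamma/\Delta=2\pi g^2\rho(E)\rho(E+\omega)$ fixed.

\subsection{The ensembles on small energy scales}

For $|E|<2$, the points $N(E_k-E)$ converge in law to the {\it sine process} $\Xi$ of index $\nu$ and density $\rho=\rho(E)$. This process is simple and translation invariant, and its number variance in an interval of length $L$ is $O(\ln(2+L))$ \cite{M04,AGZ10}. Integration by parts against the counting function then shows that
\be\label{s(z)}
s(z)=\lim_{R\to\infty}\sum_{x\in\Xi,\ |x-\theta|\le R}\frac{1}{x-z}
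\ee
exists in mean square and does not depend on $\theta$. It also gives
\be\label{s-var}
\EE\, s(z)=\ii\pi\rho\, ,\qquad \EE\,|s(\ii y)-\ii\pi\rho|^2=O(y^{-2}\ln y)\quad\mbox{as}\quad y\to\infty\, .
\ee
The following consequence of standard results is derived in Appendix~\ref{app:sine}.

\begin{lemma}\label{lem:sine}
Let $E$ run over a finite subset of $(-2,2)$. The point processes $\{N(E_k-E)\}_k$ converge jointly in law to independent sine processes. Jointly with them, the functions $\sum_k[N(E_k-E)-z]^{-1}$ converge to $-E/2+s(z)$, where $s$ is the transform~(\ref{s(z)}) of the corresponding process.
\end{lemma}

\subsection{The Floquet operator}

On $\ell^2(\ZZ)$, let $\hat n$ be the multiplication by $n$ and let $(A\psi)_n=\psi_{n-1}+\psi_{n+1}$. The Floquet operator acts on the tensor product of the state space with $\ell^2(\ZZ)$ as
\be\label{K}
K=K_0+\frac{g}{\sqrt N}\,V\otimes A\, ,\qquad K_0=H_0\otimes 1-\omega\, 1\otimes\hat n\, .
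\ee
We call the subspace $\hat n=n$ the $n^{\rm th}$ {\it rung} and denote its projection by $\Pi_n$. The time evolution is given by \cite{Sh65}
\be\label{Shirley}
U(t)\,\psi=\sum_n \ex^{-\ii n\omega t}\,\Psi_n(t)\, ,\qquad \Psi(t)=\ex^{-\ii tK}(\psi\otimes\delta_0)\, .
\ee
The operator $K$ has a compact resolvent. Let $\psi_\alpha$ be an orthonormal eigenbasis, with eigenvalues $\varepsilon_\alpha$. The {\it profile} of $\psi_\alpha$ is the probability vector $w_\alpha(n)=\Vert\Pi_n\psi_\alpha\Vert^2$. Note that $\sum_\alpha w_\alpha(0)=N$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The response at long times}
\label{sec:results}

\subsection{A multiplicative random walk}

Let $\Xi$ be a sine process of index $\nu$ and density one, and let $\xi_x$ be independent standard Gaussians. For $\kappa>0$, define
\be\label{chi}
\chi_\kappa=\frac{\kappa}{\pi}\sum_{x\in\Xi}\frac{|\xi_x|^2}{x^2+\kappa^2}
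\qquad\mbox{and}\qquad
q_\kappa=\EE\sqrt{\chi_\kappa}\, .
\ee
The variable $\chi_\kappa$ is the local density of states of a random matrix whose levels are broadened by $\kappa$. Closed forms of its distribution were obtained by supersymmetry \cite{EP93,SSF05}, but we only need the following facts, proved in Appendix~\ref{app:chi}.

\begin{lemma}\label{lem:chi}
We have $\EE\chi_\kappa=1$ and $q_\kappa\le\ex^{-c/(1+\kappa)}$ with an absolute constant $c>0$. As $\kappa\to\infty$, the variable $\sqrt{\pi\nu\kappa}\,(\chi_\kappa-1)$ converges in law, and with its second moment, to a real normal variable of variance one. Moreover, $1-q_\kappa\sim 1/(8\pi\nu\kappa)$.
\end{lemma}

For $|E|<2$, put $\rho_n=\rho(E+n\omega)$. The rungs accessible from the energy $E$ form the finite interval $I=\{n:\rho_n>0\}$. To each bond $\{j,j+1\}\subset I$, attach an independent copy of $\chi_\kappa$ with
\be\label{kappa}
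\kappa=\pi g^2\rho_j\,\rho_{j+1}\, ,
\ee
which is one half of the ratio $\Gamma/\Delta$ for this bond. Define
\be\label{Mn}
M_n=\frac{\rho_n}{\rho_0}\prod_{\text{bonds between $0$ and $n$}}\chi\qquad (n\in I)\, ,
\ee
with $M_0=1$, and $M_n=0$ outside $I$. Finally, set
\be\label{wE}
\sw_E(n)=\frac{M_n}{\sum_jM_j}\qquad\mbox{and}\qquad \cP_E(n)=\EE\,\sw_E(n)\, .
\ee

\subsection{Floquet states and absorbed quanta}

\begin{theorem}\label{thm:states}
Fix $\nu\in\{1,2,4\}$ and $g,\omega>0$. Let $\phi$ be bounded and uniformly continuous on $\mathbb R$, and let $F$ be bounded and continuous on the probability vectors of $\ell^1(\ZZ)$. For any measurable choice of the eigenbasis of $K$,
\be\label{thm1}
\lim_{N\to\infty}\frac1N\,\EE\sum_\alpha w_\alpha(0)\,\phi(\varepsilon_\alpha)\,F(w_\alpha)=\int dE\,\rho(E)\,\phi(E)\,\EE F(\sw_E)\, .
\ee
\end{theorem}

\begin{theorem}\label{thm:dynamics}
Fix $\nu\in\{1,2,4\}$, $g,\omega>0$, and a continuous $f>0$. For every $n\in\ZZ$,
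\begin{align}
\limsup_{N\to\infty}\ \EE\,\sup_{t\ge0}\,p_N(n,t)&\le C_f\,\exp\Big(-\frac{c\,|n|}{1+g^2}\Big)\, ,\label{thm2-sup}\\
\lim_{N\to\infty}\EE\,\overline{p_N(n,t)}&=\int\mu(dE)\,\cP_E(n)\, ,\label{thm2-mean}
\end{align}
where $c>0$ is an absolute constant and $C_f=2\max_{[-2,2]}f/\int f\rho$. The absorbed energy satisfies
\be\label{thm2-Q}
\cQ\equiv\lim_{N\to\infty}\EE\,\overline{\cQ_N(t)}=\omega\sum_n n\int\mu(dE)\,\cP_E(n)\, .
\ee
\end{theorem}

The stationary solution of the golden-rule rate equation is $\rho_n/\sum_j\rho_j$. It is what Eq.~(\ref{wE}) would give if every $\chi$ were replaced by its mean, and it is spread over about $4/\omega$ rungs. In contrast, the bound~(\ref{thm2-sup}) does not involve $\omega$. The number of absorbed quanta stays bounded however many rungs are available.

\subsection{Localisation length and total absorbed energy}

Let $\cP^\kappa(n)=\EE\,[M_n/\sum_{j\in\ZZ}M_j]$ be the distribution~(\ref{wE}) for the infinite homogeneous ladder, in which all the $\rho_n$ are equal and all the bonds have the parameter $\kappa$. The sum converges almost surely because $q_\kappa<1$.

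\begin{theorem}\label{thm:lowfreq}
Fix $\nu\in\{1,2,4\}$.

{\rm (a)} For fixed $g>0$ and $|E|<2$, we have $\cP_E(n)\to\cP^{\kappa(E)}(n)$ as $\omega\to0$, with $\kappa(E)=\pi g^2\rho(E)^2$.

{\rm (b)} For every $\kappa>0$,
\be\label{rate}
\lim_{|n|\to\infty}\frac{1}{|n|}\ln\cP^\kappa(n)=\ln q_\kappa<0\, .
\ee

{\rm (c)} Let $\ell=2\pi\nu\kappa$. As $\kappa\to\infty$, the law of $n/\ell$ under $\cP^\kappa$ converges, with all its moments, to the law with density
\be\label{Gogolin}
p_*(x)=\EE\,\frac{\ex^{\sqrt2\,{\cal B}(x)-|x|}}{\int dy\,\ex^{\sqrt2\,{\cal B}(y)-|y|}}\, ,
\ee
where ${\cal B}$ is a two-sided standard Brownian motion.

{\rm (d)} For the thermal state with $0<\beta<\infty$,
\be\label{heat}
\lim_{\omega\to0}\frac{\cQ}{\omega^2}=\frac\beta2\int\mu(dE)\sum_n n^2\,\cP^{\kappa(E)}(n)<\infty\, .
\ee
As $g\to\infty$, this limit is asymptotic to $2\pi^4c_*\,\nu^2g^4\beta\int\rho^4\,d\mu$, where $c_*=\int x^2p_*(x)\,dx$ is independent of $\nu$.
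\end{theorem}

For strong driving, the localisation length is thus $\ell=\pi\nu\,\Gamma/\Delta$ quanta. The factor $\nu^2$ in (d) gives the ratio $1:4:16$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reduction to a static chain}
\label{sec:reduction}

\subsection{Definition and generalities}

We fix $E\in(-2,2)$ such that $E+n\omega\ne\pm2$ for all $n$, and we study $K$ within a distance $O(1/N)$ of $E$.

For $n\in I$, let $\Xi_n$ be independent sine processes of densities $\rho_n$. Let $B_n$ be independent infinite matrices of independent standard Gaussians, indexed by $\Xi_n\times\Xi_{n+1}$. Given cut-offs $R=(R_n)_{n\in I}$, the {\it finite chain} $\cK^R$ is the Hermitian block-tridiagonal matrix with
\be\label{chain}
(\cK^R)_{nn}=D_n\equiv{\rm diag}\big(\Xi_n\cap[-R_n,R_n]\big)\, ,\qquad (\cK^R)_{n,n+1}=g\,B_n\, ,
\ee
where $B_n$ is restricted to the retained points. The notation $R\to\infty$ means $\min_nR_n\to\infty$.

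By numbering the points of each $\Xi_n$ in order of increasing modulus, we place all these matrices in the fixed space ${\cal H}=\bigoplus_{n\in\ZZ}\ell^2(\mathbb N)$. We allow a self-adjoint operator to live on a closed subspace of ${\cal H}$. Its resolvent is then extended by zero, and bounded perturbations are compressed to the subspace. With this convention, a Hilbert-Schmidt limit of resolvents is again a resolvent. Such convergence at one non-real point implies it at all others, and it persists under a fixed bounded self-adjoint perturbation.

\begin{proposition}\label{prop:chain}
As $R\to\infty$, $(\cK^R-\ii)^{-1}$ converges in probability, in Hilbert-Schmidt norm, to a resolvent $(\cK-\ii)^{-1}$ with the following properties.

{\rm (a)} With a suitable numbering of the levels on each rung, $[N(K-E)-\ii]^{-1}$ converges in law to $(\cK-\ii)^{-1}$ in Hilbert-Schmidt norm.

{\rm (b)} For any real numbers $\theta_n$, the operator $\cK-\sum_{n\in I}\theta_n\Pi_n$ has the same law as $\cK$, up to a renumbering of the states on each rung.

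{\rm (c)} As $\eta\to\infty$, $\eta\,\Vert(\cK-\ii\eta)^{-1}\Pi_0\Vert_2^2\to\pi\rho_0$ in probability.
\end{proposition}

In the eigenbasis of $H_0$, we have
\be\label{scaledK}
N(K-E)=D+g\,v\otimes A\, ,\qquad D={\rm diag}(d_{kn})\, ,\qquad d_{kn}=N(E_k-E-n\omega)\, ,
\ee
where $v$ is independent of $D$. The coupling has a norm of order $\sqrt N$, and all but a bounded number of its entries have to be discarded. The next estimate makes this possible.

\subsection{Stability under Gaussian couplings}

In this subsection, $D$ and a set $J$ of levels are fixed. Let $P=\sum_{k\in J}P_k$ and $Q=1-P$. Factors $\otimes1$ and $1\otimes$ are omitted. Let $\tau$ be the partial trace over the levels, so that $\tau(Y)$ acts on $\ell^2(\ZZ)$. We use the Hilbertian norm
\be\label{star}
\Vert Y\Vert_*^2=\Vert Y\Vert_2^2+\Vert\tau(PY)\Vert_2^2+\Vert\tau(QY)\Vert_2^2\, ,
\qquad\mbox{which satisfies}\qquad
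\Vert Y\Vert_*\le C\Vert Y\Vert_1\, .
\ee
We consider two Gaussian couplings,
\be
\mbox{(A)}\quad W=g\,PvP\otimes A\, ,\qquad\qquad \mbox{(B)}\quad W=g\,(v-PvP)\otimes A\, ,
\ee
and put $\cS[Y]=\EE\,WYW$. In case (A),
\be\label{S}
\cS[Y]=g^2A\,\big[P\otimes\tau(PY)+\gamma_\nu\,(PYP)^{\rm t}\big]\,A\, ,\qquad \gamma_\nu=\frac2\nu-1\, ,
\ee
where ${\rm t}$ is the transposition in the level indices (the quaternion dual for $\nu=4$). In case (B), $\cS[Y]$ is the same expression with $P$ replaced by $1$, minus Eq.~(\ref{S}). Since ${\rm t}$ preserves the Hilbert-Schmidt norm, $\Vert\cS[Y]\Vert\le C\Vert Y\Vert_*$ in both cases.

\begin{lemma}\label{lem:stab}
Let $X$ be a non-random bounded perturbation of $D$ with an inverse $G_0$ such that $\Vert G_0\Vert_2\le a$. Put $\epsilon=\Vert G_0\Vert_2$ in case {\rm (A)} and $\epsilon=\Vert QG_0\Vert_2+\Vert G_0Q\Vert_2$ in case {\rm (B)}. Let $0<\delta<1$. With probability at least $1-C\epsilon^2/\delta^2$, the operator $X+\cS[G_0]+W$ has an inverse $G_1$ with $\Vert G_1-G_0\Vert_*\le\delta$. The constant $C$ depends only on $a$ and $g$.
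\end{lemma}

\begin{proof}
Let $W_s$ be the Brownian motion for which $W_1$ has the law of $W$. Set $G_s=(X+s\,\cS[G_0]+W_s)^{-1}$ up to the first time $T$ at which $\Vert G_s-G_0\Vert_*=1$. The inverse exists up to that time because its norm stays bounded. It\^o's formula gives
\be\label{Ito}
dG_s=-G_s\,dW_s\,G_s+G_s\,\cS[G_s-G_0]\,G_s\,ds\, .
\ee
By Eq.~(\ref{star}), the $*$-norm of the drift is at most $C\Vert G_s\Vert_2^2\,\Vert G_s-G_0\Vert_*$.

Each real coordinate of $W$ couples one pair of levels $k,l$, and $\Vert G P_kYP_l G\Vert_1\le\Vert GP_k\Vert_2\Vert Y\Vert\Vert P_lG\Vert_2$. The rate of the quadratic variation in the $*$-norm is therefore at most
\be
C\sum_{k,l}\Vert G_sP_k\Vert_2^2\,\Vert P_lG_s\Vert_2^2\le C\,\Vert G_s\Vert_2^2\,\big(\epsilon^2+\Vert G_s-G_0\Vert_*^2\big)\, .
\ee
Here the sum is over the coupled pairs, and we used that in case (B) at least one of $k,l$ lies outside $J$.

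Before the time $T$, we have $\Vert G_s\Vert_2\le a+1$. Hence $y(s)=\EE\Vert G_{s\wedge T}-G_0\Vert_*^2$ obeys $y(s)\le C\int_0^s(\epsilon^2+y)$. Gronwall's lemma gives $y(1)\le C\epsilon^2$, and Markov's inequality concludes the proof.
\end{proof}

\subsection{Elimination of the non-resonant levels}

We now prove Proposition~\ref{prop:chain}. Let $h$ be the diagonal operator on $\ell^2(\ZZ)$ with entries $h_n={\rm Re}\,m(E+n\omega+\ii0)$, and let $u_n=g^2(h_{n-1}+h_{n+1})$. The number $u_n$ will turn out to be the Stark shift of rung $n$. Number the levels on rung $n$ in order of increasing $|d_{kn}-u_n|$. For fixed real $\theta_n$, put
\be
J_n=\{k:\ |d_{kn}-u_n-\theta_n|\le R_n\}\, ,\qquad J=\bigcup_{n\in I}J_n\, .
\ee
The sets $J_n$ are disjoint for large $N$.

We call a random quantity $Y$ {\it negligible} if $\lim_{R}\limsup_N\PP(|Y|>\delta)=0$ for every $\delta>0$. We call it {\it tight} if $\lim_{a\to\infty}\limsup_R\limsup_N\PP(|Y|>a)=0$.

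Let $G^0(z)=(D-z)^{-1}$, and let $s_n^{N}(z)=\sum_k(d_{kn}-z)^{-1}$. For fixed $z$ with ${\rm Im}\,z>0$,
\be\label{far}
\Vert\tau(QG^0(z))-h\Vert_2\quad\mbox{and}\quad\Vert QG^0(z)\Vert_2\quad\mbox{are negligible.}
\ee
For the rungs $n\in I$, the first statement follows from Lemma~\ref{lem:sine} and Eq.~(\ref{s(z)}), and the second by taking imaginary parts. For the other rungs, $|d_{kn}|\ge cN(1+|n|)$ with probability tending to one. Both statements then follow from the semicircle law and dominated convergence.

We compare $N(K-E)$ with the self-adjoint operator
\be
K^J=D+g\,PvP\otimes A-g^2P\otimes AhA\, ,\qquad G^J(z)=(K^J-z)^{-1}\, .
\ee

{\it Step 1: $\Vert G^J(\ii)\Vert_*$ is tight.} Let $N$, then $R$, then $\eta$ tend to infinity. By Lemma~\ref{lem:sine} and Eq.~(\ref{s-var}), $s_n^N(\ii\eta)\to h_n+\ii\pi\rho_n$ in probability for $n\in I$. Together with Eq.~(\ref{far}), this shows that $\Vert G^0(\ii\eta)\Vert_2\to0$, and that $\Vert G^0(\ii\eta)\Vert_*$ is bounded by a constant with probability tending to one.

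Apply Lemma~\ref{lem:stab} in case (A), conditionally on $D$, with $X=D-\ii\eta$. It gives $\Vert G_1-G^0(\ii\eta)\Vert_*\to0$. The operator $K^J-\ii\eta$ equals $G_1^{-1}+Y$ with $\Vert Y\Vert\le C$. Hence $G^J(\ii\eta)-G_1=-G_1Y(1+G_1Y)^{-1}G_1$ tends to zero in trace norm. Therefore
\be\label{large-eta}
\Vert G^J(\ii\eta)-G^0(\ii\eta)\Vert_*\to0
\qquad\mbox{and}\qquad
\eta\,\Vert G^J(\ii\eta)\Pi_0\Vert_2^2={\rm Im}\,\tr\big[\Pi_0G^J(\ii\eta)\big]\to\pi\rho_0
\ee
in probability. For $\eta\ge1$, the resolvent identity gives $\Vert G^J(\ii)\Vert_*\le\Vert G^J(\ii\eta)\Vert_*+C\eta^2\Vert G^J(\ii\eta)\Vert_2^2$. Tightness follows by fixing a large $\eta$.

{\it Step 2: restoring the other entries of $v$.} Apply Lemma~\ref{lem:stab} in case (B), conditionally on $D$ and $PvP$, with $X=K^J-\ii$. Here $G_0=G^J(\ii)$ commutes with $Q$, and $QG_0=QG^0(\ii)$. Thus $\epsilon$ is negligible, and so is $\Vert G_1-G_0\Vert_*$. Furthermore,
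\be
\cS[G_0]=g^2A\,\big[P\otimes\tau(QG^0(\ii))+Q\otimes\tau(G_0)+\gamma_\nu\,QG^0(\ii)\big]\,A\, .
\ee
By Eq.~(\ref{far}), the first term cancels the last term of $K^J$ up to a negligible error, and the third term is negligible. Thus $G_1^{-1}=N(K-E)-\ii+Y$, where $Y=g^2Q\otimes A\tau(G_0)A$ up to an operator of negligible norm.

Since $\Vert\tau(G_0)\Vert$ is tight and $\Vert QG_1\Vert_2$ is negligible, $\Vert YG_1\Vert$ is negligible. From $[N(K-E)-\ii]^{-1}=G_1(1-YG_1)^{-1}$, we conclude that $\Vert[N(K-E)-\ii]^{-1}-G^J(\ii)\Vert_2$ is negligible.

{\it Step 3: the non-resonant rungs.} By Eq.~(\ref{far}), the part $QG^J(\ii)$ can be dropped. Call the state $(k,n)$ resonant if $k\in J_n$. Let $\Pi'$ project on the non-resonant states with $k\in J$. At fixed $R$, the norm of $K^J-D$ is bounded in probability as $N\to\infty$, while $\Vert\Pi'G^0(\ii)\Vert_2\to0$. By the resolvent identity, $\Pi'G^J(\ii)$ and $G^J(\ii)\Pi'$ tend to zero in Hilbert-Schmidt norm. If $K^{R,\theta}$ denotes the compression of $K^J$ to the resonant states, it follows that
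\be\label{approx}
\big\Vert[N(K-E)-\ii]^{-1}-(K^{R,\theta}-\ii)^{-1}\big\Vert_2\quad\mbox{is negligible.}
\ee

{\it Step 4: the limit.} The matrix $K^{R,\theta}$ has the diagonal entries $d_{kn}-u_n$ with $k\in J_n$. Its only other entries are $g\,v_{kl}$ with $k\in J_n$ and $l\in J_{n\pm1}$. Since the $J_n$ are disjoint, different bonds use different entries of $v$. By Lemma~\ref{lem:sine} and translation invariance, $K^{R,\theta}$ converges in law to the chain~(\ref{chain}) with the windows $[\theta_n-R_n,\theta_n+R_n]$. The convergence holds jointly for any two choices of $(R,\theta)$.

By Eq.~(\ref{approx}) and the triangle inequality, the resolvents of these chains are Cauchy in probability as $R\to\infty$, and their limit $(\cK-\ii)^{-1}$ does not depend on $\theta$. Equation~(\ref{approx}) then gives (a), and Eq.~(\ref{large-eta}) gives (c). Since the centres of the windows do not matter, $\cK-\sum_n\theta_n\Pi_n$ is the chain built from the processes $\Xi_n-\theta_n$. This gives (b). \qed

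%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact solution of the chain}
\label{sec:chain}

\subsection{A renewal property}

Eliminating the outer rungs adds a self-energy to $D_n$. The next lemma, proved in Appendix~\ref{app:renewal}, says that the eigenvalues still form a sine process. The self-energy only changes the covariance of the overlaps of the eigenvectors.

\begin{lemma}\label{lem:renewal}
Let $\Xi$ be a sine process of density $\rho$, and let $D={\rm diag}(\Xi\cap[-R,R])$. Let $B$ be a matrix of independent standard Gaussians with $r$ columns. Fix a real number $e$ and an $r\times r$ Hermitian matrix $\sigma$ over $\FF$. Let $x_k$ and $\phi_k$ be the eigenvalues and normalised eigenvectors of $X=D-e-B\sigma B^\dagger$, and put $b_k=B^\dagger\phi_k$.

As $R\to\infty$, the marked point process $(x_k,b_kb_k^\dagger)$ converges in law. In the limit, the $x_k$ form a sine process of density $\rho$ and
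\be\label{marks}
b_k=\Lambda\,\zeta_k\, ,\qquad \Lambda=(1+\pi^2\rho^2\sigma^2)^{-1/2}\, ,
\ee
where the $\zeta_k\in\FF^r$ are standard Gaussian vectors, independent of each other and of the points. Jointly, the sum $\sum_k(1+\Vert b_k\Vert^2)/(1+x_k^2)$ converges to the same sum for the limit process.
\end{lemma}

\subsection{The eigenvectors of the chain}

We first check that the profiles of $\cK$ do not depend on the eigenbasis. The eigenvalues of $\cK-\theta\Pi_n$ form countably many analytic branches in $\theta$ \cite[Chap.~VII]{Kato}. Two branches either coincide or meet at isolated points. Thus, for all but countably many $\theta$, the branches through any given eigenvalue have the same slope. These slopes are the eigenvalues of $-\Pi_n$ compressed to the eigenspace, so this compression is a multiple of the identity. By Proposition~\ref{prop:chain}(b), the same holds almost surely at $\theta=0$, for every $n$. Hence all the unit vectors of an eigenspace of $\cK$ have the same profile.

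Fix a continuous, compactly supported function $\varphi\ge0$ with $\int\varphi=1$, and a continuous function $F$ of the profile with $0\le F\le1$. For an operator $T$ with eigenvalues $e_\alpha$ and profiles $w_\alpha$, put
\be
\Phi_F(T)=\sum_\alpha\varphi(e_\alpha)\,w_\alpha(0)\,F(w_\alpha)\, .
\ee
If the resolvents of $T_j$ converge in norm to that of $\cK$, the eigenvectors of $T_j$ in a bounded energy window approach the eigenspaces of $\cK$. By the preceding paragraph,
\be\label{continuity}
\Phi_F(T_j)\to\Phi_F(\cK)\, ,\qquad\mbox{whichever eigenbases are used.}
\ee
For each fixed $\theta$, the same is almost surely true with $\cK-\theta\Pi_0$ in place of $\cK$.

\begin{proposition}\label{prop:Palm}
$\EE\,\Phi_F(\cK)=\rho_0\,\EE F(\sw_E)$.
\end{proposition}

\begin{proof}
{\it Step 1: averaging over a shift of rung zero.} For the finite chain and a real $e$, define recursively, starting from the upper end of $I$,
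\be\label{Schur}
X_n=D_n-e-g^2B_nX_{n+1}^{-1}B_n^\dagger\qquad (n>0)\, ,
\ee
where the last term is absent on the last rung. Define $X_n$ for $n<0$ in the same way from the lower end, and put
\be
X_0=D_0-e-g^2B_0X_1^{-1}B_0^\dagger-g^2B_{-1}^\dagger X_{-1}^{-1}B_{-1}\, .
\ee
Almost surely, each $X_n$ is invertible and has a simple spectrum. Indeed, its determinant and discriminant are polynomials in the adjacent Gaussian blocks, and they do not vanish when these blocks are zero.

The number $e$ is an eigenvalue of $\cK^R-\theta\Pi_0$ exactly when $\theta$ is an eigenvalue of $X_0$. The eigenvector is then given by
\be\label{recursion}
X_0\psi_0=\theta\psi_0\, ,\qquad \psi_{n+1}=-g\,X_{n+1}^{-1}B_n^\dagger\psi_n\quad(n\ge0)\, ,
\ee
and by the mirror formula for $n<0$. Along an eigenvalue branch, $de/d\theta=-w(0)$. Changing variables on every non-constant branch, we obtain
\be\label{coarea}
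\int d\theta\,\varphi(\theta)\,\EE\,\Phi_F(\cK^R-\theta\Pi_0)=\int de\,\varphi(e)\,\EE\sum_k\varphi(\theta_k)\,F(w^{(k)})\, .
\ee
Here $\theta_k$ are the eigenvalues of $X_0$, and $w^{(k)}$ are the profiles of the vectors~(\ref{recursion}) after normalisation.

{\it Step 2: rung zero.} We remove the cut-offs one at a time, beginning with $R_0$. Conditionally on the other rungs, Lemma~\ref{lem:renewal} applies to $X_0$ with $\sigma=g^2(X_1^{-1}\oplus X_{-1}^{-1})$. By interlacing, the number of $\theta_k$ in an interval exceeds the number of points of $\Xi_0-e$ there by at most twice the size of $\sigma$. This gives uniform integrability, and also domination in the integral over $e$.

Put $a_n=\pi g^2\rho_n$. For a standard Gaussian vector $\zeta$ and an invertible Hermitian $X$,
\be\label{key}
-g\,X^{-1}\big(1+a_n^2X^{-2}\big)^{-1/2}\zeta\quad\mbox{has the law of}\quad g\,(X^2+a_n^2)^{-1/2}\zeta\, .
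\ee
Hence the expectation on the right of Eq.~(\ref{coarea}) tends to $\rho_0\,\EE F(w)$, where $w$ is the normalised profile of a vector with
\be
\Vert\psi_0\Vert=1\, ,\qquad \psi_{\pm1}=g\,(X_{\pm1}^2+a_0^2)^{-1/2}\zeta_\pm\, .
\ee
The Gaussian vectors $\zeta_\pm$ are independent of each other and of the rest of the chain. The remaining components are still given by the recursion~(\ref{recursion}).

{\it Step 3: the other rungs.} Suppose that, for some $n\ge1$, we have reached the representation
\be\label{induction}
\psi_n=g\,\Vert\psi_{n-1}\Vert\,(X_n^2+a_{n-1}^2)^{-1/2}\zeta\, ,
\ee
in which the family $(\Vert\psi_j\Vert)_{0\le j<n}$, the Gaussian entries of $\zeta$, and the part of the chain from rung $n$ upwards are independent. In the eigenbasis of $X_n$, and with the notation of Lemma~\ref{lem:renewal} for $\sigma=g^2X_{n+1}^{-1}$,
\be\label{two-sums}
\frac{\Vert\psi_n\Vert^2}{\Vert\psi_{n-1}\Vert^2}=g^2\sum_k\frac{|\xi_k|^2}{x_k^2+a_{n-1}^2}\, ,
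\qquad
\frac{B_n^\dagger\psi_n}{\Vert\psi_{n-1}\Vert}=g\sum_k\frac{b_k\,\xi_k}{\sqrt{x_k^2+a_{n-1}^2}}\, ,
\ee
where the $\xi_k$ are independent standard Gaussians. The joint law of these sums depends on $b_k$ only through $b_kb_k^\dagger$.

Let $R_n\to\infty$, conditionally on the rungs above $n$. By Lemma~\ref{lem:renewal}, whose last assertion controls the tails, both sums converge jointly to the same sums over the limit process. After rescaling the points to unit density, the first sum becomes
\be
\frac{\rho_n}{\rho_{n-1}}\,\chi_\kappa\qquad\mbox{with}\qquad\kappa=a_{n-1}\rho_n=\pi g^2\rho_{n-1}\rho_n\, .
\ee
Its law does not depend on the rungs above $n$.

Now condition also on all the $x_k$ and $\xi_k$. By Eq.~(\ref{marks}), $B_n^\dagger\psi_n$ is Gaussian, with the law of $\Vert\psi_n\Vert\,(1+a_n^2X_{n+1}^{-2})^{-1/2}\zeta'$ for a new independent vector $\zeta'$. Equations~(\ref{recursion}) and~(\ref{key}) then give the representation~(\ref{induction}) for $n+1$.

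The negative rungs are treated in the same way. At the end, $(\Vert\psi_n\Vert^2)_n$ has the law of $(M_n)_n$. The iterated limit of Eq.~(\ref{coarea}) is therefore $\rho_0\,\EE F(\sw_E)$.

{\it Step 4: the infinite chain.} Choose a sequence $R\to\infty$ that realises this iterated limit and along which the resolvents converge almost surely. Equation~(\ref{continuity}), Fatou's lemma, and Proposition~\ref{prop:chain}(b) give
\be\label{upper}
\EE\,\Phi_F(\cK)\le\rho_0\,\EE F(\sw_E)\, .
\ee
The measure $\EE\sum_\alpha w_\alpha(0)\,\delta_{e_\alpha}$ of $\cK$ is thus locally finite. It is translation invariant by Proposition~\ref{prop:chain}(b), so it has a constant density $\rho'=\EE\,\Phi_1(\cK)$. For every $\eta>0$, we then have $\pi\rho'=\eta\,\EE\Vert(\cK-\ii\eta)^{-1}\Pi_0\Vert_2^2$. Proposition~\ref{prop:chain}(c) and Fatou's lemma give $\rho'\ge\rho_0$.

The inequalities~(\ref{upper}) for $F$ and for $1-F$ add up to $\rho'\le\rho_0$. Both are therefore equalities.
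\end{proof}

\subsection{The Floquet states}

We can now prove Theorem~\ref{thm:states}. By linearity, we may assume $0\le\phi,F\le1$. Since $\sum_\alpha w_\alpha(0)=N$ and $\phi$ is uniformly continuous,
\be
\frac1N\sum_\alpha w_\alpha(0)\,\phi(\varepsilon_\alpha)\,F(w_\alpha)=\int dE\,\phi(E)\,\Phi_F\big(N(K-E)\big)+o(1)\, ,
\ee
with a non-random bound on the error. For all but finitely many $E\in(-2,2)$, Proposition~\ref{prop:chain}(a) and Eq.~(\ref{continuity}) show that $\Phi_F(N(K-E))$ converges in law to $\Phi_F(\cK)$. By Fatou's lemma and Proposition~\ref{prop:Palm}, the lower limit of the expression on the left of Eq.~(\ref{thm1}) is at least the right-hand side.

Apply this bound to the four products $\phi F$, $\phi(1-F)$, $(1-\phi)F$, and $(1-\phi)(1-F)$. On both sides, the four terms add up to one. Hence each of the four limits exists and equals its lower bound. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
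\section{Time evolution}
\label{sec:dynamics}

This section proves Theorem~\ref{thm:dynamics}. We may restrict ourselves to the event $\Vert H_0\Vert,\Vert V\Vert\le3$. Its probability tends to one, $p_N\le1$, and $|\cQ_N|\le2\Vert H_0\Vert$ is bounded in mean square. We may then replace $f$ by a continuous, non-negative, compactly supported function that agrees with it on $[-3,3]$. On this event, $N^{-1}\tr f(H_0)$ is bounded below and converges in probability to $\int f\rho$.

\subsection{Absorbed quanta and rungs}

Start from a normalised eigenvector $\psi$ of $H_0$ with energy $E_k$, and let $\Psi(t)$ be as in Eq.~(\ref{Shirley}). Put $\Psi_{ln}=P_l\Psi_n(t)$. Since $\Vert(K-E_k)\Psi(t)\Vert$ is conserved,
\be\label{conservation}
\sum_{l,n}(E_l-E_k-n\omega)^2\,\Vert\Psi_{ln}\Vert^2=\Vert(K_0-E_k)\Psi(t)\Vert^2\le4\Vert K-K_0\Vert^2\le\frac CN
\ee
for all $t$. Moreover, $|E_l-E_k-n\omega|\ge\omega|n-n_{kl}|/2$. The Cauchy-Schwarz inequality gives
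\be
\sum_l\Big(\sum_{n\ne n_{kl}}\Vert\Psi_{ln}\Vert\Big)^2\le\frac CN\, .
\ee
So, up to $O(N^{-1/2})$ in norm, only the terms $n=n_{kl}$ contribute to $\Psi(t)$ and to the sum~(\ref{Shirley}). Averaging over $k$, we find, uniformly in $t$,
\be
p_N(n,t)=\frac{\Vert\Pi_n\,\ex^{-\ii tK}f(K_0)^{1/2}\,\Pi_0\Vert_2^2}{\tr f(H_0)}+O(N^{-1/2})\, ,
\qquad
\cQ_N(t)=\omega\sum_nn\,p_N(n,t)+O(N^{-1/2})\, .
\ee
The second formula uses Eq.~(\ref{conservation}) once more, and its sum has a bounded number of terms.

Since $\Vert K-K_0\Vert\to0$, we have $\Vert f(K)^{1/2}-f(K_0)^{1/2}\Vert\to0$. As $\Vert\Pi_0\Vert_2^2=N$, it follows that, uniformly in $t$,
\be\label{pN-K}
p_N(n,t)=\frac{\Vert\Pi_n\,\ex^{-\ii tK}f(K)^{1/2}\,\Pi_0\Vert_2^2}{\tr f(H_0)}+o(1)\, .
\ee

\subsection{The time average and the uniform bound}

Choose the eigenbasis so that it diagonalises the compression of $\Pi_0$ to each eigenspace of $K$. The time average of the numerator in Eq.~(\ref{pN-K}) is then $\sum_\alpha f(\varepsilon_\alpha)\,w_\alpha(0)\,w_\alpha(n)$. Theorem~\ref{thm:states} with $F(w)=w(n)$ gives Eqs.~(\ref{thm2-mean}) and~(\ref{thm2-Q}).

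Next, let $\Theta$ project on the span of the $\psi_\alpha$ with $w_\alpha(n)\le w_\alpha(0)$. It commutes with $K$. For every $t$, the numerator in Eq.~(\ref{pN-K}) is at most
\be
2\Vert\Pi_n\Theta f(K)^{1/2}\Vert_2^2+2\Vert(1-\Theta)f(K)^{1/2}\Pi_0\Vert_2^2=2\sum_\alpha f(\varepsilon_\alpha)\min\{w_\alpha(0),w_\alpha(n)\}\, .
\ee
The function $F(w)=\min\{1,w(n)/w(0)\}$ is bounded, and it is continuous wherever $w(0)>0$. This holds almost surely for $\sw_E$, so the weak convergence in Theorem~\ref{thm:states} extends to this $F$. We obtain
\be
\limsup_{N\to\infty}\ \EE\,\sup_t\,p_N(n,t)\le2\int\mu(dE)\,\EE\min\{1,M_n\}\, .
\ee
All the parameters~(\ref{kappa}) are at most $g^2/\pi$. By Lemma~\ref{lem:chi},
\be\label{sqrtM}
\cP_E(n)\le\EE\min\{1,M_n\}\le\EE\sqrt{M_n}\le\sqrt{\frac{\rho_n}{\rho_0}}\ \ex^{-c|n|/(1+g^2)}\, .
\ee
Since $\int dE\sqrt{\rho(E)\rho(E+n\omega)}\le1$, Eq.~(\ref{thm2-sup}) follows. \qed

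%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The low-frequency regime}
\label{sec:lowfreq}

This section proves Theorem~\ref{thm:lowfreq}.

\subsection{Detailed balance}

Translating an eigenvector of $K$ by $-n$ rungs gives an eigenvector with eigenvalue $\varepsilon_\alpha+n\omega$ and profile $w_\alpha(\cdot+n)$. Apply Theorem~\ref{thm:states} to the sum $\sum_\alpha\phi(\varepsilon_\alpha)\,w_\alpha(0)\,w_\alpha(n)\,F(w_\alpha)$, once in the original basis and once in the translated basis. For almost every $E$, and with $E'=E+n\omega$, this gives
\be\label{balance}
\rho(E)\,\EE\big[\sw_E(n)\,F(\sw_E)\big]=\rho(E')\,\EE\big[\sw_{E'}(-n)\,F\big(\sw_{E'}(\cdot-n)\big)\big]\, .
\ee
This is an identity between measures, so it holds for all measurable $F\ge0$.

Take $\omega=2$, $-2<E<0$, and $n=1$, so that there are exactly two rungs. For a measurable $\phi\ge0$, choose $F(w)=w(0)^{-1}\phi\big(\rho_0w(1)/[\rho_1w(0)]\big)$. Equation~(\ref{balance}) becomes
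\be\label{MF}
\EE\big[\chi_\kappa\,\phi(\chi_\kappa)\big]=\EE\,\phi(1/\chi_\kappa)\, .
\ee
By varying $g$ and using the continuity of $\chi_\kappa$ in $\kappa$, we obtain this identity for every $\kappa>0$. It is the symmetry of the local density of states found within the sigma model in Refs.~\cite{MF94,SSF05}.

\subsection{The infinite ladder and its decay rate}

As $\omega\to0$, any finite family of the $M_n$ converges in law to that of the homogeneous ladder. By Eq.~(\ref{sqrtM}), $\sum_{|j|>L}M_j\to0$ in probability as $L\to\infty$, uniformly in $\omega$. This proves (a).

For (b), take $n>0$. The upper bound is $\cP^\kappa(n)\le\EE\sqrt{M_n}=q_\kappa^n$. For the lower bound, let $\EE'$ be the average with the additional weight $\sqrt{M_n}/q_\kappa^n$. Then
\be
\cP^\kappa(n)=q_\kappa^n\ \EE'\,\frac{\sqrt{M_n}}{\Sigma_-+\sum_{0<j<n}M_j+M_n\Sigma_+}\, ,
\qquad
\Sigma_-=\sum_{j\le0}M_j\, ,\quad \Sigma_+=\sum_{j\ge n}\frac{M_j}{M_n}\, .
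\ee
The laws of $\Sigma_\pm$ under $\EE'$ do not depend on $n$. The steps $\ln\chi$ between $0$ and $n$ are independent, identically distributed, and integrable under $\EE'$. By Eq.~(\ref{MF}), they are also symmetric. The law of large numbers gives $\max_{0\le j\le n}|\ln M_j|=o(n)$ in probability. The last average is therefore at least $\ex^{-o(n)}$, which proves Eq.~(\ref{rate}).

\subsection{Strong driving}

By Lemma~\ref{lem:chi}, the variables $\ell\,(\chi_\kappa-1)^2$ are uniformly integrable as $\kappa\to\infty$, and their mean tends to $2$. Lindeberg's condition therefore holds. Over the first $\ell x$ bonds, the sum of the $\chi-1$ converges as a process to $\sqrt2\,{\cal B}(x)$, the sum of their squares converges to $2x$, and the largest term tends to zero. Expanding the logarithm, we see that $\ln M_{\lfloor\ell x\rfloor}$ converges in law to $\sqrt2\,{\cal B}(x)-|x|$, locally uniformly in $x$.

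It remains to bound the tails uniformly in $\kappa\ge1$. Let $0<\delta<1$. In each direction, $\sqrt{M_j}\,q_\kappa^{-|j|}$ is a positive martingale of mean one. By Doob's inequality,
\be\label{Doob}
M_j\le\delta^{-2}\ex^{-c|j|/\ell}\quad\mbox{for all $j$}
\ee
with probability at least $1-2\delta$. Also, $M_j$ is a martingale whose variance is at most $C\delta$ for $0\le j\le\delta\ell$. By Kolmogorov's inequality, $\sum_jM_j\ge\delta\ell/2$ with probability at least $1-C\delta$. Hence
\be
\sum_{|n|\ge L\ell}\cP^\kappa(n)\le C\delta+C\delta^{-3}\ex^{-cL}\, ,
\ee
which is exponentially small in $L$ for $\delta=\ex^{-cL/4}$. Equation~(\ref{Doob}) gives the convergence in law in (c), and the last bound gives the convergence of the moments.

\subsection{The absorbed energy}

With $F=1$, Eq.~(\ref{balance}) reads $\rho(E)\cP_E(n)=\rho(E')\cP_{E'}(-n)$. For the thermal state, Eq.~(\ref{thm2-Q}) can therefore be symmetrised into
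\be
\cQ=\frac\omega2\int\mu(dE)\sum_n n\,\big(1-\ex^{-\beta n\omega}\big)\,\cP_E(n)\, .
\ee
Only $|n|\omega\le4$ contributes, so $0\le n(1-\ex^{-\beta n\omega})\le\beta\omega n^2\ex^{4\beta}$. Part (a), Eq.~(\ref{sqrtM}), and dominated convergence give Eq.~(\ref{heat}).

By (c) and Lemma~\ref{lem:chi}, the sum $\sum_nn^2\cP^\kappa(n)$ is at most $C(1+\kappa)^2$ for all $\kappa$, and it is asymptotic to $c_*(2\pi\nu\kappa)^2$ as $\kappa\to\infty$. Inserting $\kappa=\pi g^2\rho(E)^2$ and using dominated convergence again completes the proof of (d). \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and perspectives}
\label{sec:conclusion}

We have determined the infinite-time response of large Gaussian random matrices to a harmonic field, at any fixed frequency and any fixed ratio $\Gamma/\Delta$. The Floquet states are described by the multiplicative random walk~(\ref{Mn}). As a result, the number of absorbed quanta has exponential tails, uniformly in time and in the frequency.

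This bears on the question of Ref.~\cite{JG24} about the size of the universal effects. When $\kappa$ is large, the symmetry class enters each step only through the small variance $1/(\pi\nu\kappa)$ of the factor $\chi_\kappa$. These small fluctuations accumulate over many quanta. At low frequency, they determine where the absorption stops, and the absorbed energy depends on the class at leading order.

Several questions are not settled here. We have not treated frequencies that decrease with $N$, in particular $\omega\sim\Delta$, where the rungs no longer become independent. Nor have we studied the approach to saturation, for which Ref.~\cite{SBK04} predicts an absorption rate proportional to $t^{-2}\ln t$. Finally, a field with several harmonics or several frequencies couples the rungs along a graph with loops, to which the recursion of Sec.~\ref{sec:chain} does not apply.

\appendix

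%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Level statistics at several energies}
\label{app:sine}

Here we prove Lemma~\ref{lem:sine}.
\\

\paragraph{Independence.} We use the classical formulas for the correlation functions \cite{M04,TW96,AGZ10}. Let $\varphi_j$ be the Hermite functions, and let $\tilde\varphi_j(x)=\frac12\int{\rm sgn}(x-y)\,\varphi_j(y)\,dy$. Put $L=N$ for $\nu=1,2$ and $L=2N+1$ for $\nu=4$. We use the standard scale, in which the spectrum fills $|x|<\sqrt{2L}$.

For $\nu=2$, the correlation functions are determinants of $S(x,y)=\sum_{j<L}\varphi_j(x)\varphi_j(y)$. For $\nu=1,4$, they are Pfaffians of $2\times2$ blocks. Up to constant factors, the entries of a block are $\partial_x\partial_y{\cal I}$, $\partial_x{\cal I}$, $\partial_y{\cal I}$, and ${\cal I}-\frac12\delta_{\nu1}\,{\rm sgn}(x-y)$. The function ${\cal I}$ is antisymmetric, and
\be
\partial_x{\cal I}(x,y)=S(x,y)+\sqrt{L/2}\ \varphi_{L-1}(x)\,\tilde\varphi_L(y)+\frac{\varphi_{L-1}(x)}{\int\varphi_{L-1}}\, ,
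\ee
where the last term is present only for $\nu=1$ and odd $N$. Within one microscopic window in the bulk, the rescaled kernels converge locally uniformly to those of the sine process.

In the bulk, and for $j=L-1,L$, the standard asymptotics of Hermite functions give $\varphi_j,\tilde\varphi_j=O(L^{-1/4})$ and $\varphi_j'=O(L^{1/4})$. For odd $L$, the integral $\int\varphi_{L-1}$ is of exact order $L^{-1/4}$. The Christoffel-Darboux formula gives $|S(x,y)|\le C\min\{\sqrt L,|x-y|^{-1}\}$, so that ${\cal I}=O(\ln L)$.

Let $x$ and $y$ lie in different windows, and measure lengths in units of the spacing $L^{-1/2}$. The same bounds show that the rescaled $S$ and the three derivatives of ${\cal I}$ are $O(L^{-1/2})$. For $\nu=2$, the determinants thus factorise in the limit.

For $\nu=1,4$, the entry containing ${\cal I}$ equals, up to $O(L^{-1/2})$, a constant of size $O(\ln L)$ that depends only on the two windows. Dropping the errors changes the Pfaffian by $o(1)$. In each window, subtract the undifferentiated row and column of one point from those of the other points. Each window is then linked to the others through a single index. Since each window has an even number of indices, no pairing can use this link, and the Pfaffian factorises.

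The correlation functions therefore converge to those of independent sine processes. The limiting $k$-point functions are at most $(Ck)^{k/2}$ by Hadamard's inequality, so they determine the law and imply convergence in law.
\\

\paragraph{Stieltjes transforms.} Put $s^N(z)=\sum_k[N(E_k-E)-z]^{-1}$. We use the optimal local law of Bourgade, Mody, and Pain \cite[Theorem~1.1 and Remark~1.3]{BMP22}. For the Gaussian ensembles, it gives
\be\label{BMP}
\EE\,\big|s^N(\ii y)-m(E+\ii y/N)\big|^2\le C/y^2\qquad\mbox{for}\quad |E|\le2\, ,\quad 0<y\le cN\, .
\ee
The functions $s^N$ map the upper half-plane to itself, and Eq.~(\ref{BMP}) makes them tight. Consider a joint subsequential limit of these functions and of the point processes. The spectral measure of a limit function is the corresponding limit process. The function is therefore $a+bz+s(z)$ with random real $a$ and $b$. Let $y\to\infty$ in Eqs.~(\ref{BMP}) and~(\ref{s-var}). This gives $b=0$ and $a=-E/2$. \qed

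%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The renewal property}
\label{app:renewal}

Here we prove Lemma~\ref{lem:renewal}. Write the rows of $B$ as $\zeta_x^\dagger$, with the same $\zeta_x$ for all $R$. As $R\to\infty$, the reaction matrix $Z^R(z)=B^\dagger(D-e-z)^{-1}B$ converges in probability to
\be\label{Z}
Z(z)=s(z+e)+\sum_{x\in\Xi}\frac{\zeta_x\zeta_x^\dagger-1}{x-e-z}\, .
\ee
The series converges because its terms are conditionally independent and centred, with summable variances. By translation invariance, the law of $Z$ does not depend on $e$.
\\

\paragraph{Invariance of the reaction matrix.} We claim that, as random functions of $z$,
\be\label{invariance}
Z^\sigma\equiv Z\,(1-\sigma Z)^{-1}\quad\mbox{has the law of}\quad \Lambda Z\Lambda-\pi^2\rho^2\sigma\Lambda^2\, .
\ee
By the rotation invariance of the $\zeta_x$, we may take $\sigma$ diagonal. Since $(Z^\sigma)^{-1}=Z^{-1}-\sigma$, its entries can be switched on one at a time. The first entry acts as
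\be\label{rank-one}
Z^\sigma_{ij}=Z_{ij}+\frac{\sigma_1\,Z_{i1}Z_{1j}}{1-\sigma_1Z_{11}}\, .
\ee
This map commutes with rescaling the other rows and columns, and with adding constants to the other diagonal entries. It is therefore enough to treat $\sigma={\rm diag}(\sigma_1,0,\dots,0)$ with $\sigma_1\ne0$. After a rescaling of $z$, the claim depends only on the product $\rho\sigma_1$. We may thus assume that, for some $0<|E|<2$,
\be
\rho=\rho(E)\, ,\qquad \sigma_1=1/h\, ,\qquad h=-E/2\, .
\ee
Then $\pi^2\rho^2=1-h^2$ and $\Lambda={\rm diag}(|h|,1,\dots,1)$.

Let $O$ be an $N\times r$ matrix, independent of $H_0$, with $O^\dagger O\to1$ in probability. Then
\be\label{frame}
O^\dagger(H_0-E-z/N)^{-1}O\to h+Z(z)\qquad\mbox{in law.}
\ee
If $\sqrt N\,O$ has independent standard Gaussian entries, this follows from Lemma~\ref{lem:sine} and the decomposition~(\ref{Z}). The variance of the tail of the centred series is controlled by the convergence of ${\rm Im}\,s^N$. The general case follows because, by the rotation invariance of $H_0$, the law of the left-hand side depends only on $O^\dagger O$.

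Take such a Gaussian $O$, with columns $o_1,\dots,o_r$. Border $H_0$ with the column $o_1$, the row $o_1^\dagger$, and an independent Gaussian corner entry of variance $2/(\nu N)$. The result $\tilde H$ is a Gaussian matrix of size $N+1$. Let $e_0$ be the new basis vector. The matrix $\tilde O=(-{\rm sgn}(h)\,e_0,o_2,\dots,o_r)$ is independent of $\tilde H$. By Eq.~(\ref{frame}), $\tilde O^\dagger(\tilde H-E-z/N)^{-1}\tilde O$ converges in law to $h+\tilde Z$, where $\tilde Z$ has the law of $Z$. The change of normalisation from $N+1$ to $N$ only translates $z$ by a real constant, which does not affect this law.

On the other hand, Schur's formula expresses this matrix in terms of the left-hand side of Eq.~(\ref{frame}). Since $E=-2h$, we find in the limit, for $i,j\ge2$,
\be
h+\tilde Z_{11}=\frac{1}{h-Z_{11}}\, ,\qquad
\tilde Z_{1j}=\frac{{\rm sgn}(h)\,Z_{1j}}{h-Z_{11}}\, ,\qquad
\tilde Z_{ij}=Z_{ij}+\frac{Z_{i1}Z_{1j}}{h-Z_{11}}\, ,
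\ee
and the analogous formula for $\tilde Z_{i1}$. Comparison with Eq.~(\ref{rank-one}) gives $Z^\sigma=\Lambda\tilde Z\Lambda-(1-h^2)\sigma\Lambda^2$. This proves Eq.~(\ref{invariance}).
\\

\paragraph{Eigenvalues and overlaps.} With $G=(D-e-z)^{-1}$, we have
\be\label{Woodbury}
B^\dagger(X-z)^{-1}=(1-Z^R\sigma)^{-1}B^\dagger G\, ,\qquad (X-z)^{-1}=G+GB\,\sigma\,B^\dagger(X-z)^{-1}\, .
\ee
In particular, $\sum_kb_kb_k^\dagger/(x_k-z)=Z^R(1-\sigma Z^R)^{-1}$ converges to $Z^\sigma$. By Eq.~(\ref{invariance}), the poles and residues of $Z^\sigma$ have the law stated in the lemma, and $Z^\sigma$ has no term linear in $z$. Taking the imaginary part at $z=\ii$ gives the convergence of $\sum_k\Vert b_k\Vert^2/(1+x_k^2)$.

It remains to show that exactly one eigenvalue tends to each pole, and that none tends to any other finite point. As operators on $\ell^2(\Xi)$, both expressions in Eq.~(\ref{Woodbury}) converge in probability in Hilbert-Schmidt norm. We may pass to a subsequence along which they converge almost surely. Then the $x_k$ converge, with multiplicities, to the eigenvalues of a limit operator, and $\sum_k(1+x_k^2)^{-1}$ converges to the corresponding sum.

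Let $x$ be such an eigenvalue, with eigenprojection $\Pi$. Let $\Pi^R\to\Pi$ be the spectral projections of $X$ near $x$. By Eq.~(\ref{Woodbury}), $B^\dagger\Pi^R$ converges to
\be
T=(x-z)\,(1-Z(z)\sigma)^{-1}B^\dagger G(z)\,\Pi\, ,
\ee
for every $z$, where $B$ and $G$ are now taken without cut-off. Suppose that $T\phi=0$ for some $\phi=\Pi\phi$. Then $\sum_{y\in\Xi}\zeta_y\phi_y/(y-e-z)=0$ for all $z$. The points of $\Xi$ are distinct and $\zeta_y\ne0$, so $\phi=0$.

The multiplicity of $x$ is therefore the rank of $TT^\dagger$, which is the weight of the pole of $Z^\sigma$ at $x$. Hence $x$ is a pole, and by Eq.~(\ref{invariance}) this rank is one. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The local density of states}
\label{app:chi}

Here we prove Lemma~\ref{lem:chi}. Put $a_x=\kappa/[\pi(x^2+\kappa^2)]$. By Eq.~(\ref{s-var}), the sum $\sum_xa_x={\rm Im}\,s(\ii\kappa)/\pi$ has mean one, and its variance is $o(1/\kappa)$ as $\kappa\to\infty$. The bound on the number variance also gives $\kappa\sum_xa_x^2\to1/(2\pi)$ in mean square. Finally, $\max_xa_x\le1/(\pi\kappa)$, and $|\xi_x|^2$ has mean one and variance $2/\nu$.

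The central limit theorem, applied conditionally on $\Xi$ to $\sum_xa_x(|\xi_x|^2-1)$, now gives the normal limit together with the convergence of the second moment. In particular, $\kappa(\chi_\kappa-1)^2$ is uniformly integrable as $\kappa\to\infty$. Hence
\be
1-q_\kappa=\frac12\,\EE\big(\sqrt{\chi_\kappa}-1\big)^2=\frac12\,\EE\,\frac{(\chi_\kappa-1)^2}{(\sqrt{\chi_\kappa}+1)^2}\sim\frac{1}{8\pi\nu\kappa}\, .
\ee

Since $\EE\chi_\kappa=1$, the variables $\sqrt{\chi_\kappa}$ are uniformly integrable. They are almost surely continuous in $\kappa$ and tend to zero as $\kappa\to0$. So $q_\kappa$ is continuous and tends to zero as $\kappa\to0$. Also, $q_\kappa<1$ because $\chi_\kappa$ is not constant. These facts and the asymptotics above give $q_\kappa\le\ex^{-c/(1+\kappa)}$ for all $\kappa>0$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
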